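# INDEPENDENT SIGN PATTERN TESTS IN INCOHERENT OVERCOMPLETE BASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whether $\ell_1$ minimization recovers a real sparse signal depends only on its support and signs, so finitely many test cases describe a matrix. We ask how many of these cases are logically independent for $M\times N$ matrices in general position with coherence below $\mu$. Up to sparsity $(1+1/\mu)/2$ there are none, since recovery is guaranteed. Assume that $N\ge2M$, $\mu\le1/13$, and $M$ is at least a constant times $\mu^{-2}\log N$. We show that once the sparsity exceeds this bound by more than three, the number has order $M^2N\log(N/M)$, the largest order possible at any sparsity. If also $\mu\le2^{-7-4\sqrt{\log_2N}}$, the whole jump occurs at the first integer above the bound. We then consider a single support of size $L\ge2$. Every set of sign patterns closed under negation is the recovered set of some matrix with coherence below $\mu$ if and only if $\mu>1/L$.

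## 1. INTRODUCTION

Sparse representation in an overcomplete basis asks for the sparsest solution of $\mathbf y=\mathbf A\mathbf x$, where $\mathbf A\in\mathbb R^{M\times N}$ and $M<N$. The usual convex substitute is

$$\min\|\mathbf x\|_1\ \text{ subject to }\ \mathbf y=\mathbf A\mathbf x. \tag{1}$$

For unit columns $\mathbf a_j$, the coherence is $M(\mathbf A)=\max_{i\ne j}|\mathbf a_i'\mathbf a_j|$. We write $K(\mathbf A)=M$ when every $M$ columns are independent. All matrices are real, and $\log$ has base two.

Malioutov, Çetin and Willsky [1] prove two facts about (1). First, it recovers every signal with fewer than $(1+1/M(\mathbf A))/2$ nonzero entries. This extends [2], and was also obtained in [3, 4, 5]. Second, beyond this bound, success depends on the support and signs and not on the amplitudes, so a finite list of test cases settles the matter. We ask how far the second fact can be improved with the help of the first. One might expect that just above the bound, failures are so constrained that a much shorter list would do.

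The coherence bound is known to be sharp, in the sense that some signal can fail there [6]. Random signs on a well-conditioned support of size $L$ succeed with high probability when $L\,M(\mathbf A)^2\log N$ is small [7]. The recoverable supports of a given matrix are studied in [8, 9]. These results do not say which combinations of successes and failures can occur.

The closest work on that question concerns polytopes. Kalmanovich and Kontorovich [10] show that polytopes with $N$ vertices in $\mathbb R^M$, $M\ge4$, have VC dimension of order $MN\log\binom NM$. Hrubeš and Talebanfard [11] show that every subset of the $d$-dimensional Boolean cube can be cut out by a projection of a polytope with $O(2^{d/2})$ facets, and that some subsets need $2^{(1-o(1))d/3}$. Neither setting restricts angles, and in [10] the test points can be placed freely. Our tests are signed sets of columns, and the coherence may be arbitrarily close to a value below which all of them succeed.

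We show that this restriction costs only a constant factor. For $N\ge2M$, $\mu\le1/13$ and $M$ at least a constant times $\mu^{-2}\log N$, the number of independent tests rises from zero to order $M^2N\log(N/M)$ within four sparsity levels. When $\mu\le2^{-7-4\sqrt{\log N}}$, it rises in one step. The latter condition covers $\mu\le N^{-\alpha}$ for each fixed $\alpha>0$ and large $N$. We also find the exact coherence, $1/L$, above which the sign patterns on one support can be prescribed freely.

## 2. TEST CASES AND CERTIFICATES

A *test* is a vector $\sigma\in\{0,\pm1\}^N$, with support $S$. It is *recovered* if every $\mathbf x$ with sign vector $\sigma$ is the unique solution of (1) for $\mathbf y=\mathbf A\mathbf x$. Taking directional derivatives of the norm shows that this is equivalent to

$$\sum_{j\in S}\sigma_j\delta_j+\sum_{j\notin S}|\delta_j|>0\quad\text{for all nonzero }\delta\in Null(\mathbf A). \tag{2}$$

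The set of recovered tests is the *recovery table* of $\mathbf A$. We first count the tables, by the method that Goodman and Pollack [12] and Alon [13] used for polytopes.

**Theorem 1 (Number of recovery tables)** *The $M\times N$ matrices with $K(\mathbf A)=M<N$ have at most $(9N/M)^{3M^2N}$ different recovery tables.*

*Proof.* The left side of (2) is linear on each closed orthant. It therefore suffices to check the extreme rays of the intersections of $Null(\mathbf A)$ with the orthants. These have minimal support. By Cramer's rule, each is spanned by a vector supported on a set $I$ of $M+1$ columns, with entries $\pm\det\mathbf A_{I\setminus j}$. The table is thus determined by the signs of the polynomials

$$\sum_{j\in I}\epsilon_j\det\mathbf A_{I\setminus j},\qquad |I|=M+1,\quad \epsilon\in\{0,\pm1\}^I.$$

There are $p=3^{M+1}\binom N{M+1}\ge MN$ of them, of degree at most $M$ in $MN$ variables. By Warren's theorem in the form given in [14], $p\ge v$ polynomials of degree at most $D$ in $v$ variables have at most $(8eDp/v)^v$ sign vectors, zeros included. Here $8ep/N\le33(3eN/M)^M\le(9N/M)^{3M}$. ∎

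Our constructions use dual vectors. A *weak certificate* for $\sigma$ is a vector $\mathbf w$ with $\mathbf a_j'\mathbf w=\sigma_j$ on $S$ and $|\mathbf a_j'\mathbf w|\le1$ off $S$. It is *strict* if these inequalities are strict and the columns in $S$ are independent.

A matrix *passes* $\sigma$ if there is a strict certificate, and *fails* $\sigma$ if there is no weak one. A passed test is recovered [5]. A failed test is not, by linear programming duality.

We also need a version with one side condition. A matrix *accepts* $(\sigma,\mathbf y)$ if $\sigma$ has a strict certificate with $\mathbf y'\mathbf w>1$. It *rejects* $(\sigma,\mathbf y)$ if $\sigma$ has no weak certificate with $\mathbf y'\mathbf w\ge1$.

**Lemma 1 (Stability)** *For a matrix of full row rank, passing, failing, accepting and rejecting are preserved by sufficiently small perturbations of the matrix.*

*Proof.* The equations for a strict certificate are independent, so the perturbed equations have a nearby solution. It still satisfies the strict inequalities. By full row rank, the weak certificates of all nearby matrices lie in one bounded set. If they existed for perturbations tending to zero, a limit point would be a weak certificate for the original matrix. The condition $\mathbf y'\mathbf w\ge1$ also passes to the limit. ∎

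## 3. INDEPENDENT TESTS BEYOND THE COHERENCE BOUND

Consider the $M\times N$ matrices with unit columns, $K(\mathbf A)=M$ and $M(\mathbf A)<\mu$. A family of tests is *independent* if each of its subfamilies is exactly the recovered part of the family for some such matrix. Let $V(L)$ be the largest size of an independent family whose tests have at most $L$ nonzero entries. This is the VC dimension of the recovery tables at sparsity $L$. Put $L_\mu=(1+1/\mu)/2$.

**Theorem 2 (Number of independent tests)** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\mu\le1/13$, $N\ge2M$ and $M\ge C_0\log N$. Suppose that $\mathbb R^{\lfloor M/2\rfloor}$ contains $N$ unit vectors with coherence below $\mu$. Then $V(L)=0$ for $L\le L_\mu$, whereas*

$$c_0M^2N\log(N/M)\le V(L)\le13M^2N\log(N/M) \tag{3}$$

*in each of the following cases:*

*(a) $L>L_\mu$ and $\mu\le2^{-7-4\sqrt{\log N}}$;*

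*(b) $L>L_\mu+3$.*

Apart from the factor two in the dimension, the assumption about unit vectors is needed for any admissible matrix to exist. By Hoeffding's inequality, normalized random sign vectors provide $N$ such vectors in $\mathbb R^h$ whenever

$$h\ge4\mu^{-2}\ln N. \tag{4}$$

The idea of the proof is as follows. A regular simplex with $2k$ vertices has coherence $1/(2k-1)$, and a positive signal on half of its vertices is tied in $\ell_1$ norm with other representations. We arrange many overlapping simplices on a few columns. The remaining columns encode a linear program, whose value breaks each tie in a prescribed direction.

We use three lemmas, derived in Section 4. The first stores the prescribed answers.

**Lemma 2 (Storing a table in linear inequalities)** *Let $n,r,b$ be powers of two, $q=2^b$, and $2^d=nr^2b$. For every $F\subseteq\{\pm1\}^d$ there is a system of at most $2d+3n+2rq^2$ affine inequalities in $z\in\mathbb R^{d+3r}$ with these properties. Its linear parts span $\mathbb R^{d+3r}$. It confines the vector $\zeta$ of the first $d$ variables to $[-1,1]^d$. For $s\in\{\pm1\}^d$, it has a solution with $\zeta=s$ if and only if $s\in F$.*

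The second lemma turns such a system into an incoherent matrix. Take affine inequalities $f_j(z)\ge0$ whose linear parts span, and further affine functions $\varphi_j$, called *probes*. Let $P$ be the total number of inequalities and probes.

A *query* $(\sigma,\psi)$ consists of a $\{0,\pm1\}$-vector $\sigma$ indexed by the probes and an affine function $\psi$. A *solution* of the query is a solution $z$ of the system with $\psi(z)\le0$ and with $\varphi_j(z)=\sigma_j$ whenever $\sigma_j\ne0$. A query without solutions is called *regular*. A query with solutions is called regular if the probes with $\sigma_j\ne0$ have independent linear parts, and at some solution all other probes lie in $(-1,1)$.

**Lemma 3 (Incoherent form of a linear system)** *Fix finitely many regular queries. Suppose that $\mathbb R^h$, $h\ge2$, contains $P+h+1$ unit vectors with coherence below $\mu$. Then there are a matrix $\mathbf C$ and an affine map $\psi\mapsto\mathbf y_\psi$ such that $\mathbf C$ accepts $(\sigma,\mathbf y_\psi)$ for each of these queries that has a solution, and rejects it for the others.*

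*The matrix has full row rank, unit columns, and $M(\mathbf C)<\mu$. It has $\dim z+h+1$ rows, one column for each inequality or probe, and $h+1$ further columns. Here $\sigma$ is extended by zeros outside the probe columns.*

The third lemma provides the simplices.

**Lemma 4 (Breaking ties on overlapping simplices)** *Let $k,m,d$ be nonnegative integers with $k\ge4\cdot3^m+4$ and $d\le m(m-1)/2$, and let $\mu>1/(2k-1)$. There are integers $M_0\le N_0\le k^2/2$ and vectors $\tau_s\in\{0,1\}^{N_0}$, $s\in\{\pm1\}^d$, each with exactly $k$ ones, which depend only on $k,m,d$ and have the following property.*

*Let $\mathbf C$ have full row rank, unit columns and $M(\mathbf C)<\mu$, and let $\mathbf y_s$ depend affinely on $s$. Then some matrix $\mathbf A$ with the same three properties, with $M_0$ more rows and $N_0$ more columns, passes $(\tau_s,\sigma)$ whenever $\mathbf C$ accepts $(\sigma,\mathbf y_s)$, and fails $(\tau_s,\sigma)$ whenever $\mathbf C$ rejects $(\sigma,\mathbf y_s)$.*

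*Proof of Theorem 2.* The statement for $L\le L_\mu$ is the coherence bound. The upper bound in (3) follows from Theorem 1, since there are at least $2^{V(L)}$ tables.

For the lower bound let $k=\lfloor L_\mu\rfloor+1$. Then $\mu>1/(2k-1)$ and $8\le k\le8/(13\mu)$. The Welch bound says that $N$ unit vectors in $\mathbb R^h$ have squared coherence at least $(N-h)/(h(N-1))$. With $h=\lfloor M/2\rfloor$ it gives $\mu^2\ge3/(2M)$, and hence $k^2/2\le M/7$.

Let $n,r,b$ be the largest powers of two not exceeding $N/100$, $M/100$ and $\max\{1,\frac12\log(N/M)\}$, respectively. For large $C_0$ we have $n,r\ge2$. In the notation of Lemma 2,

$$q^2\le2N/M,\qquad d\le3\log N,\qquad 2^d\ge c_0M^2N\log(N/M).$$

Given $F\subseteq\{\pm1\}^d$, take the system of Lemma 2. We define one regular query for each $s$, which has a solution exactly when $s\in F$.

In case (a) there are no probes, and the query is given by $\psi_s=\frac12\sum_i(1-s_i\zeta_i)$. On the cube, $\psi_s\le0$ forces $\zeta=s$. The vector $\mathbf y_{\psi_s}$ from Lemma 3 is affine in $s$. Take $m=\lceil\sqrt{2d}\,\rceil+1$. Then $d\le m(m-1)/2$ and

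$$4\cdot3^m+4\le40\cdot2^{4\sqrt{\log N}}\le1/(2\mu)<k.$$

Lemma 4 gives a matrix that passes the $k$-sparse test $(\tau_s,0)$ for $s\in F$ and fails it otherwise.

In case (b), split the $d$ coordinates into groups of sizes $\log n$, $\log r$ and $\log(rb)$. For each sign vector $a$ on a group $I$, introduce the probe

$$1-\frac1{2d}\sum_{i\in I}(1-a_i\zeta_i).$$

On the cube it lies in $[0,1]$, and it equals 1 exactly when $\zeta$ agrees with $a$ on $I$. The query for $s$ sets the three probes matching $s$ to 1, and has $\psi=0$. Apply Lemma 3, and then Lemma 4 with $m=0$ and no sign variables. The resulting tests have $k+3$ nonzero entries. Again they are passed for $s\in F$ and failed otherwise.

It remains to fix the dimensions. For large $C_0$ we have $d+3r+1\le M/10$. We can therefore choose $h$ with $M/2\le h<M$ so that there are exactly $M$ rows. Also

$$P\le2d+4n+3rq^2\le N/4,$$

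so there are at most $M/7+N/4+M\le N$ columns. Adding copies of the inequality $1\ge0$ brings this number to $N$. The vectors required by Lemma 3 exist by hypothesis.

Finally, a small generic perturbation of the unit columns gives $K(\mathbf A)=M$. It keeps the coherence below $\mu$ and, by Lemma 1, preserves all the outcomes. The $2^d$ tests do not depend on $F$, so they are independent. ∎

These tests have at most $M/2$ nonzero entries, so each of their signals is the unique sparsest representation of its data [1, Theorem 1]. In cases (a) and (b), any procedure that determines the table at sparsity $L$ from the success or failure of trial reconstructions needs at least $c_0M^2N\log(N/M)$ trials in the worst case, even if it chooses them adaptively. Likewise, any encoding of $\mathbf A$ that determines this table needs at least $c_0M\log(N/M)$ bits per matrix entry in the worst case.

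## 4. DERIVATION OF THE LEMMAS

Lemma 2 combines known devices. Selection by a unit vector is used in [11], and storing many bits in one coefficient is used in [15]. The digits are read by a variant of the deformed products of [16]. Such products also drive the lower bound in [10], and are projected onto a parabola in [17]. We need separate control of the numbers of variables and inequalities, so we give the construction in full.

*Proof of Lemma 2.* Split the coordinates of $\zeta$ into groups of sizes $\log n$, $\log r$ and $\log(rb)$. Index the sign vectors on these groups by $i\le n$, by $j\le r$, and by pairs $(l,c)$ with $l\le r$, $c\le b$. Let $\Delta^1_i,\Delta^2_j,\Delta^3_{lc}$ be the Hamming distances to these sign vectors, written as affine functions of $\zeta$. At a vertex of the cube, the three matching distances vanish and all others are at least 1.

Let $D_{ijl}\in\{0,\dots,q-1\}$ have its $c$-th bit equal to 1 exactly when the vertex $(i,j,(l,c))$ belongs to $F$. Put $\epsilon=1/(8q)$ and

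$$T_{ij}=\sum_{l=1}^r\epsilon^{l-1}D_{ijl}\in[0,q].$$

The remaining variables are $e,\alpha,\beta\in\mathbb R^r$. With $\alpha_{r+1}=\beta_{r+1}=0$, define for $a\in\{0,\dots,q-1\}$

$$G_{la}=\beta_l-2a\alpha_l+a^2-\epsilon^2\beta_{l+1},\qquad H_{la}=\alpha_l-a-\epsilon\alpha_{l+1}.$$

The system consists of $\zeta\in[-1,1]^d$ and the following inequalities, for all indices:

$$e_j\ge0,\qquad e_j\ge1-\Delta^2_j,\qquad \sum_je_j\le1, \tag{5}$$

$$\Big|\alpha_1-\sum_jT_{ij}e_j\Big|\le q\Delta^1_i,\qquad \beta_1-\sum_jT_{ij}^2e_j\le q^2\Delta^1_i, \tag{6}$$

$$G_{la}\ge\tfrac12|H_{la}|, \tag{7}$$

$$G_{la}+\Delta^3_{lc}\ge\tfrac12\quad\text{if bit }c\text{ of }a\text{ is }0. \tag{8}$$

Their number is $2d+(2r+1)+3n+2qr+rbq/2\le2d+3n+2rq^2$. The linear parts of the cube constraints, of (5), and of (7) with $a=0$ already span.

Fix $\zeta$ at the vertex $(i,j,(l_0,c_0))$. Write $D_l=D_{ijl}$, $t_{r+1}=0$ and $t_l=D_l+\epsilon t_{l+1}$. Then $t_1=T_{ij}$ and $0\le2\epsilon t_l\le1/4$.

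Suppose that the vertex is in $F$. Let $e$ be the $j$-th unit vector, $\alpha_l=t_l$ and $\beta_l=t_l^2$. Then (5) and (6) hold, and

$$H_{la}=D_l-a,\qquad G_{la}=(D_l-a)(D_l-a+2\epsilon t_{l+1}).$$

This gives (7), and $G_{la}\ge1/2$ unless $a=D_l$. Since bit $c_0$ of $D_{l_0}$ is 1, (8) holds too.

Conversely, take any solution at this vertex. By (5), $e$ is the $j$-th unit vector. By (6), $\alpha_1=t_1$ and $\beta_1\le t_1^2$. Put $E_l=\beta_l-2t_l\alpha_l+t_l^2$, so that $E_1\le0$ and $E_{r+1}=0$. Expanding and then using (7), we get

$$E_l=G_{lD_l}-2\epsilon t_{l+1}H_{lD_l}+\epsilon^2E_{l+1}\ge\tfrac12G_{lD_l}+\epsilon^2E_{l+1}.$$

The numbers $G_{lD_l}$ are nonnegative, so they all vanish. Now (8) shows that bit $c_0$ of $D_{l_0}$ is 1. ∎

*Proof of Lemma 3.* Assign one of the given unit vectors $v_j$ to each inequality and each probe. Call the remaining $h+1$ vectors *anchors*. After a small perturbation and changes of sign, any $h$ anchors are independent, and some combination of all the anchors with positive coefficients is zero.

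For an affine function $f$, let $\hat f(z,g)$ be the linear function with $\hat f(z,1)=f(z)$. For each query that has solutions, choose one as in the definition of regularity. Take $R\ge1$ larger than every value of $1+f_j$ at these points. For $0<\gamma\le1$, define the columns as linear forms in $\mathbf w=(z,g,x)$, where $x\in\mathbb R^h$:

$$\begin{aligned}
&\hat\varphi_j(z,g)+v_j'x&&\text{for a probe},\\
&g-\big(\hat f_j(z,g)+\gamma g\big)/R+v_j'x&&\text{for an inequality},\\
&g+v_j'x&&\text{for an anchor}.
\end{aligned}$$

Define $\mathbf y_\psi$ by

$$\mathbf y_\psi'\mathbf w=g+\gamma\big(\gamma g-\hat\psi(z,g)\big).$$

The anchor forms determine $(g,x)$, and the inequality forms then determine $z$. Thus the matrix has full row rank, and its weak certificates are bounded uniformly in $\gamma$. The positive relation among the anchors shows that every weak certificate has $g\le1$.

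Let $z$ be the chosen solution of a query. At $(z,1,0)$ we have $\mathbf y_\psi'\mathbf w\ge1+\gamma^2$. All conditions for a strict certificate hold there, except that the anchor forms equal 1. Decrease $g$ slightly, and correct $z$ so that the prescribed probe values are kept. This is possible because their linear parts are independent. Hence $(\sigma,\mathbf y_\psi)$ is accepted.

Now suppose that a query is not rejected along a sequence $\gamma\to0$, and take weak certificates with $\mathbf y_\psi'\mathbf w\ge1$. They satisfy $g\to1$ and $\hat\psi(z,g)\le\gamma$. At a limit point, $v_j'x\le0$ for every anchor, which forces $x=0$. The other forms then show that $z$ solves the query. So for small $\gamma$ every query without solutions is rejected. Fix such a $\gamma$.

To normalize, write the columns as $(p_j,v_j)$, where $p_j$ acts on $(z,g)$. Replace $v_j$ by $(1-\rho^2\|p_j\|_2^2)^{1/2}v_j$. By Lemma 1, this preserves the outcomes for small $\rho>0$. Then multiply the $(z,g)$ coordinates of all columns and of all $\mathbf y_\psi$ by $\rho$, which is only a change of dual variables. The columns now have unit norm. As $\rho\to0$, their coherence tends to that of the $v_j$. ∎

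The next construction, and the one in Section 5, are assembled from *blocks*. A block of size $u\ge2$ with mean $\mathbf m$, where $\|\mathbf m\|_2<1$, consists of the unit columns

$$\big(\mathbf m,\ (1-\|\mathbf m\|_2^2)^{1/2}\,\omega_i\big),\qquad i=1,\dots,u.$$

Here the $\omega_i$ are the unit vertices of a regular simplex, in $u-1$ private coordinates used by no other column. Two columns of the block have inner product

$$(u\|\mathbf m\|_2^2-1)/(u-1). \tag{9}$$

By choosing the private coordinates of a dual vector, we can give the columns any $u$ values whose average is the value on $\mathbf m$. Suppose that a test is $+1$ on $u_1$ columns of the block and zero on the rest. For $u_1<u$, the strict conditions on the block can be met exactly when the average lies in $(2u_1/u-1,\,1)$. The weak conditions correspond to the closed interval. For $u_1=u$, the average must be 1.

Fickus and Lake [18] show that Lagrangian subspaces index regular simplices in certain equiangular tight frames. We use a real variant over the field $\mathbb F_3$. Its positive inner products are half the size of its negative ones, which leaves room to complete the simplices to size $2k$.

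*Proof of Lemma 4.* Let $J=3^m$. For $p=(x,a)$ and $\tilde p=(\tilde x,\tilde a)$ in $\mathbb F_3^m\times\mathbb F_3^m$, put

$$\Gamma_{p\tilde p}=\cos\big(2\pi(x-\tilde x)\cdot(a-\tilde a)/3\big)\in\{1,-\tfrac12\}.$$

Every unnormalized Fourier coefficient of $e^{2\pi i\,x\cdot a/3}$ has modulus $J$. Hence $J\mathbf I-\Gamma$ is positive semidefinite.

Put $\nu=1/(2k-1)$, $u=2\lfloor(k-2)/J\rfloor$ and $u_0=k-uJ/2$. Then $u\ge2$ and $2\le u_0\le J+1\le k/4$. Choose vectors $v_p$, spanning their ambient space, with Gram matrix

$$\frac{\nu k}{k-u_0}(J\mathbf I-\Gamma).$$

Assign the $d$ sign variables to distinct pairs $i<j\le m$. Let $X_s$ be the skew-symmetric matrix over $\mathbb F_3$ with these signs in the assigned positions and zeros in the other positions above the diagonal. Let $U_s=\{(x,X_sx):x\in\mathbb F_3^m\}$. On $U_s\times U_s$ we have $\Gamma=1$. So the $J$ vectors $v_p$, $p\in U_s$, sum to zero and satisfy no other linear relation.

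Write $\mathbf y_s=\mathbf y^0+\sum s_{ij}\mathbf y^{ij}$, and set $\mathbf y^{ij}=0$ for unassigned pairs. Define $\mathbf z_p=\mathbf y^0$ for $p=(0,0)$. When $p=(x,a)$ and $x$ is the $j$-th unit vector, define $\mathbf z_p=\sum_{i<j}a_i\mathbf y^{ij}$, reading $a_i$ as $0$ or $\pm1$. Let all other $\mathbf z_p$ be zero. Then

$$\sum_{p\in U_s}\mathbf z_p=\mathbf y_s. \tag{10}$$

Define positive numbers $\alpha,\beta,\theta$ by

$$\alpha^2=\frac{\nu u_0}{k-u_0},\qquad \beta^2=\frac{\nu(k-u_0)}{u_0},\qquad \theta^2=\frac{\nu k}{u_0}.$$

For small $\eta>0$, define $\lambda$ by $(\lambda-1)/(\lambda+1)=\beta\eta/(J\alpha)$. Thus $\lambda\to1$ as $\eta\to0$. The matrix $\mathbf A$ consists of:

- the columns $(0,0,0,\mathbf c_j)$, where $\mathbf c_j$ are the columns of $\mathbf C$;
- two blocks of size $u_0$, with means $\mathbf m_+=(\beta,\theta,0,0)$ and $\mathbf m_-=(\beta,-\lambda\theta,0,0)$;
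- for each $p$, a block of size $u$ with mean $\mathbf m_p=(-\alpha,0,v_p,\eta\mathbf z_p)$.

It has full row rank. There are $N_0=2u_0+uJ^2\le2kJ\le k^2/2$ new columns, and at most that many new rows.

We check the coherence at $\eta=0$. There

$$u_0\|\mathbf m_\pm\|_2^2=\nu(2k-u_0),\qquad u\|\mathbf m_p\|_2^2=\nu(2k-u).$$

So the means have norm below 1, and by (9) the inner products within each block equal $-\nu$. Also $\mathbf m_+'\mathbf m_-=\mathbf m_\pm'\mathbf m_p=-\nu$. For $p\ne\tilde p$, the product $\mathbf m_p'\mathbf m_{\tilde p}$ is either $-\nu$ or

$$\nu\,\frac{u_0+k/2}{k-u_0}\le\nu.$$

The blocks are orthogonal to the columns coming from $\mathbf C$. By continuity, $M(\mathbf A)<\mu$ for small $\eta$.

Let $\tau_s$ be 1 on the whole block with mean $\mathbf m_+$, and on the first half of each block with $p\in U_s$. It has $u_0+uJ/2=k$ ones. The private coordinates, together with $\mathbf m_+\ne0$, show that these columns are independent modulo the columns coming from $\mathbf C$.

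Write the non-private part of a dual vector as $(t,t_1,\xi,\mathbf w)$. The block with mean $\mathbf m_+$ requires $\beta t+\theta t_1=1$. The average on the block with mean $\mathbf m_-$ is then $(1+\lambda)\beta t-\lambda$. This is at least $-1$ exactly when $J\alpha t\ge\eta$. The averages on the blocks with $p\in U_s$ must be nonnegative, and by (10) their sum is $-J\alpha t+\eta\mathbf y_s'\mathbf w$. Thus a weak certificate for $(\tau_s,\sigma)$ satisfies

$$\eta\le J\alpha t\le\eta\,\mathbf y_s'\mathbf w,$$

and its part $\mathbf w$ is a weak certificate for $\sigma$ with respect to $\mathbf C$. Rejection therefore implies failure.

Conversely, fix a strict certificate $\mathbf w$ for $\sigma$ with $\mathbf y_s'\mathbf w>1$. Put $J\alpha t=\eta(1+\mathbf y_s'\mathbf w)/2$, and determine $t_1$ from $\beta t+\theta t_1=1$. Since the $v_p$, $p\in U_s$, have only one relation, some $\xi=O(\eta)$ makes all their block averages equal to $\eta(\mathbf y_s'\mathbf w-1)/(2J)>0$. The averages for all other $p$ are $O(\eta)$. The average for $\mathbf m_-$ exceeds $-1$ by a positive amount of order $\eta$. For small $\eta$ this gives a strict certificate. There are finitely many pairs $(s,\sigma)$, so one $\eta$ serves for all. ∎

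## 5. SIGN PATTERNS ON A SINGLE SUPPORT

The tests above have different supports. The numerical example in [1] instead fixes the support, and exhibits one successful and one unsuccessful sign pattern. The recovered patterns on a support always form a set closed under negation. We now determine when coherence imposes any further restriction, starting with a guarantee that reaches about twice as far as the coherence bound.

**Theorem 3 (Existence of a recovered pattern)** *If $\mathbf A$ has unit columns and $M(\mathbf A)<1/L$, then on every support of size $L$ some sign pattern is recovered.*

*Proof.* For $L=1$ the column itself is a strict certificate, so let $L\ge2$. Put $\mu=M(\mathbf A)$. The Gram matrix $\mathbf G$ of the support $S$ is strictly diagonally dominant. Let $\mathbf H=\mathbf G^{-1}$ and $W=\sum_{i\ne j}|H_{ij}|$. The diagonal of $\mathbf G\mathbf H=\mathbf I$ gives $\operatorname{tr}\mathbf H\le L+\mu W$.

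Choose a uniformly random maximum matching of $S$. It contains a given pair with probability $\pi_L$, equal to $1/L$ for odd $L$ and $1/(L-1)$ for even $L$. On each matched pair choose signs with $H_{ij}s_is_j=-|H_{ij}|$. Multiply each pair, and any unmatched index, by an independent random sign. Averaging shows that some $s$ satisfies

$$s'\mathbf Hs\le L+(\mu-\pi_L)W\le L. \tag{11}$$

Put $x_i=s_i(\mathbf Hs)_i$ and $D=\mu\|\mathbf Hs\|_1$. The equation $\mathbf G\mathbf Hs=s$ gives $|x_i-1|\le D$. Suppose that $D\ge1$. On $[1-D,1+D]$ the function $|x|$ lies below its chord $D+(x-1)/D$. Summing over $i$, we obtain

$$\|\mathbf Hs\|_1\le L\mu\|\mathbf Hs\|_1+(s'\mathbf Hs-L)/D. \tag{12}$$

Since $L\mu<1$, this contradicts (11). So $D<1$. The vector $\mathbf w=\mathbf A_S\mathbf Hs$ has $\mathbf A_S'\mathbf w=s$ and $|\mathbf a_j'\mathbf w|\le D$ off $S$, so it is a strict certificate. ∎

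Say that a matrix with unit columns and $K(\mathbf A)=M$ *realizes* $F\subseteq\{\pm1\}^L$ if $F$ is the set of patterns recovered on its first $L$ columns.

**Theorem 4 (Prescribing all sign patterns)** *Let $L\ge2$. Every set $F=-F\subseteq\{\pm1\}^L$ is realized by some matrix with $M(\mathbf A)<\mu$ if and only if $\mu>1/L$. Moreover:*

*(a) If $k$ is an integer with $2\le k\le L$ and $\mu>1/k$, then $O(2^{L/3}+k2^k)$ columns suffice, with $M\ge2L$.*

*(b) If $\mu>4/L$, the number of columns needed for the worst $F$ has order $2^{L/3}$.*

*(c) For each even $L$ there is $\epsilon_L>0$ such that realizing $F=\emptyset$ with coherence below $1/L+\epsilon_L$ requires more than $2^{L-1}$ columns.*

*Proof.* For $\mu\le1/L$, Theorem 3 excludes the empty set. The converse is (a) with $k=L$.

For (a), use Lemma 2 with $d=L$, $b=1$, $r=2^{\lfloor L/3\rfloor}$ and $n=2^L/r^2$. Take $\zeta_{k+1},\dots,\zeta_L$ as probes. Write a pattern as $s=(\tau,\sigma)$ with $\tau\in\{\pm1\}^k$, and put $\psi_\tau=\frac12\sum_{i\le k}(1-\tau_i\zeta_i)$. The query $(\sigma,\psi_\tau)$ is regular, and has a solution exactly when $s\in F$. By (4), Lemma 3 applies with some $h\ge2L$ of order $L^3$. It gives a matrix $\mathbf C$ with $O(2^{L/3})$ columns, and vectors $\mathbf y_\tau=\mathbf y_{\psi_\tau}$.

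Add $k$ new coordinates, and add their unit vectors as columns. These columns and the probe columns form the support. For each $\tau$ with $\tau_1=1$, add a block of size $k$ with mean

$$\big((1+\eta)\tau/k,\ -\eta\mathbf y_\tau\big).$$

The matrix has full row rank. At $\eta=0$, the inner products within a block vanish by (9), and all others involving a new column have modulus at most $1/k$. So the coherence is below $\mu$ for small $\eta>0$.

By symmetry it suffices to treat $s=(\tau,\sigma)$ with $\tau_1=1$. The non-private part of a certificate must be $(\tau,\mathbf w)$, where $\mathbf w$ is a certificate for $\sigma$ with respect to $\mathbf C$. The average on block $\tau$ is $1+\eta(1-\mathbf y_\tau'\mathbf w)$. On every other block it has modulus at most $1-2/k+O(\eta)$. Hence, for small $\eta$, the pattern $s$ is passed if $\mathbf C$ accepts $(\sigma,\mathbf y_\tau)$ and failed if $\mathbf C$ rejects it. A small generic perturbation gives $K(\mathbf A)=M$ and proves (a).

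The upper bound in (b) is (a) with $k=\max\{2,\lceil L/4\rceil\}$. The lower bound is a counting argument, as in [11]. By Theorem 1, the matrices with $K(\mathbf A)=M$ and at most $N$ columns have at most $N^22^{10N^3}\le2^{11N^3}$ tables in all. There are $2^{2^{L-1}}$ sets $F=-F$, so one of them needs $N\ge2^{L/3}/3$.

If (c) were false, there would be matrices realizing $\emptyset$, with a fixed number $N\le2^{L-1}$ of columns, whose Gram matrices converge to one with off-diagonal entries of modulus at most $1/L$. The limiting $\mathbf G$ is still strictly diagonally dominant. Along the sequence, $\mathbf A_S\mathbf Hs$ is never a strict certificate. So in the limit, for every $s$ there is a column $j\notin S$ such that

$$|\mathbf g_j'\mathbf Hs|\ge1,\qquad\|\mathbf g_j\|_\infty\le1/L,$$

where $\mathbf g_j$ lists its inner products with the support. Thus $D\ge1$, and (12) holds for every $s$ with $\mu=1/L$. This gives $s'\mathbf Hs\ge L$ for every $s$. Since $\pi_L>1/L$ for even $L$, (11) forces $W=0$, so $\mathbf H=\mathbf I$. Then $|\mathbf g_j's|\ge1$ forces $\mathbf g_j=\pm s/L$. At least $2^{L-1}$ columns therefore lie outside $S$, a contradiction. ∎

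## 6. CONCLUSION

Under the assumptions of Theorem 2, incoherence reduces the number of independent test cases by at most a constant factor once the sparsity exceeds the coherence bound by more than three. For $\mu\le2^{-7-4\sqrt{\log N}}$, this holds as soon as the bound is exceeded. On a single support of size $L$, all restrictions other than symmetry disappear exactly above coherence $1/L$.

We have not determined $V(L)$ at the three intermediate sparsities for larger $\mu$, or the full dependence of the number of columns in Theorem 4 on $\mu$ between $1/L$ and $4/L$. The constants are not optimized. The examples decide recovery by very small margins, so they concern exact recovery and make no claim about noisy data.
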